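# ACCO at Every Stable Step Size: Sharp Rates and the Exact Price of Communication Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-parallel training of LLMs loses time whenever workers wait for their gradients to be averaged. ACCO, introduced by Nabli et al., removes the wait by evaluating half of each mini-batch at predicted parameters. However, its known guarantees on $L$-smooth nonconvex objectives cover only SGD with step size $\eta\le 1/L$, and they lose a factor of at least 128 against synchronous SGD. We prove a convergence guarantee for every $\eta<2/L$ with the leading constants of synchronous SGD, and show that the range and these constants are optimal. We determine the worst-case noise floor exactly for $\eta L\le(1+\sqrt5)/2$, and within a factor $8/5$ on the rest of the range. As a consequence, overlap provably beats every tuning of blocking SGD in worst-case wall-clock time when noise dominates. We also cover uneven batches, and transfer guarantees for general synchronous optimizers, including AdamW, to ACCO.

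## 1 Introduction

Large Language Models (LLMs) are trained on many GPUs, and averaging their gradients can take longer than computing them. ACCO [1] hides this cost by splitting each mini-batch in two. While one half is being communicated, the workers process the other half at the most recent parameters available. In the experiments of [1], the resulting loss curves stay close to those of synchronous training.

The theory is much weaker than this observation. The order of the rate proved in [1] is optimal [4], but it cannot show that overlap helps: running two tasks concurrently instead of in turn saves at most a factor of two. Constants therefore decide the question. To reach a squared gradient norm $\epsilon$, the bound of [1] requires $128\,L\Delta\sigma^2/\epsilon^2$ rounds, against about $L\Delta\sigma^2/\epsilon^2$ for synchronous SGD. Here $\Delta$ is the initial gap and $\sigma^2$ is the variance of a half-batch. That bound also excludes three quarters of the stable step sizes of SGD, the uneven batches caused by heterogeneous hardware, and AdamW.

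This work addresses these points without changing the updates of ACCO. **(1)** We prove convergence on the whole stable range $\eta<2/L$, with optimal leading constants. **(2)** We compute the worst-case noise floor. For $\eta L\le1$, overlap multiplies it by exactly $1+\eta L/(2+\eta L)$. Near the threshold it grows like $(2-\eta L)^{-3}$, against $(2-\eta L)^{-1}$ for SGD. **(3)** We separate ACCO from optimally tuned blocking SGD in wall-clock time. **(4)** We allow unequal, time-varying batch sizes. **(5)** We couple ACCO with a synchronous run of an arbitrary optimizer, and deduce a rate for AdamW.

**Table 1.** Bounds $c_1\Delta/(\eta T)+c_2\,\eta L\sigma^2$ on the mean squared gradient norm, with constants as $\eta L\to0$. The row for [2] is its Theorem 1 with one replica and one local step, which is ACCO.

| Analysis | Overlap | Step sizes | $c_1$ | $c_2$ |
|---|---|---|---|---|
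| Synchronous SGD [3] | no | $\eta<2/L$ | 1 | 1/4 |
| Nabli et al. [1] | yes | $\eta\le1/(2L)$ | 8 | 4 |
| Kopyshevskiy et al. [2] | yes | $\eta\le1/L$ | 8 | ≈ 640 |
| **Upper bound (Prop. 1)** | yes | $\eta<2/L$ | **1** | **1/4** |
| **Lower bound (Prop. 3)** | yes | fails for $\eta\ge2/L$ | **1** | **1/4** |

## 2 Related work

**Overlapped and delayed methods.** The closest results are the GD and SGD propositions of Nabli et al. [1] and their extension to local steps in LACCO [2]. Both use a Lyapunov function built from the losses at the two iterates and the distance between them. We keep these ingredients and find weights for which nothing is lost. Neither analysis comes with a lower bound. For delayed SGD, the delay is known to affect only lower-order terms [5]. Further guarantees exist for overlapped local SGD [6] and for Muon with a one-step delay [7]. These concern other recursions.

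**Exact worst-case analysis.** Combining smoothness inequalities with optimal weights is the principle of performance estimation [8]. Exact rates are known for nonconvex gradient descent [9, 10] and for convex SGD [11]. Our lower bounds borrow two devices: noise placed in a fresh coordinate at each step, from Drori and Shamir [12], and the piecewise quadratic slow example for gradient descent [9]. The new element is a concave piece that only the predicted iterate visits.

**General optimizers.** Li, Dong and Lin [13] prove the rate for synchronous AdamW that we use. Attia, Gaash and Koren [14] run synchronous methods as black boxes under delays through a dedicated mini-batching scheme. Our coupling is closer in spirit to Attia and Koren [15], who replace light-tailed noise by bounded noise that agrees with it with high probability. We use a rare event to cancel a bias instead.

## 3 Method

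### 3.1 Background and Notations

Let $f:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient and a finite infimum $f^*$, with $f(\theta_0)-f^*\le\Delta$. Throughout,
$$h=\eta L,\qquad \varphi=\tfrac{1+\sqrt5}{2}.$$

**ACCO.** With SGD as its optimizer, ACCO updates an iterate $\theta_t$ and a prediction $\tilde\theta_t$ by
$$\theta_{t+1}=\theta_t-\tfrac\eta2(g_t+\tilde g_t),\qquad \tilde\theta_{t+1}=\theta_t-\eta\tilde g_t. \tag{ACCO}$$
Given the history $\mathcal F_t$, the vectors $g_t$ and $\tilde g_t$ are independent, have means $\nabla f(\theta_t)$ and $\nabla f(\tilde\theta_t)$, and have variances at most $\sigma^2$. These are the hypotheses of [1]. We call a problem *admissible* if it satisfies them, in any dimension. Put
$$G_T=\frac1{2T}\sum_{t=0}^{T-1}\mathbb E\big[\|\nabla f(\theta_t)\|^2+\|\nabla f(\tilde\theta_t)\|^2\big].$$
The main result of [1] is $G_T\le 8\Delta/(\eta T)+4h\sigma^2$, for $h\le1/2$ and $\theta_0=\tilde\theta_0$.

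**Distributed Data Parallelism (DDP).** Synchronous SGD evaluates both half-batches at $\theta_t$, so its variance is $\sigma^2/2$. For $h<2$, the classical bound [3] on its mean squared gradient norm is
$$U=\frac{2L\Delta}{h(2-h)T}+\frac{h}{2-h}\cdot\frac{\sigma^2}{2}. \tag{DDP}$$
The part of the worst-case error that remains as $T\to\infty$ is called the *noise floor*.

### 3.2 ACCO with SGD: matching upper and lower bounds

**Theoretical analysis.** All proofs are in the appendix. For $h\le1$, the relevant Lyapunov function is
$$V(\theta,\tilde\theta)=f(\theta)-f^*+\frac{hL}{2(2+h)}\|\theta-\tilde\theta\|^2 .$$
Its decrease controls an unequally weighted average of the two squared gradient norms, and keeping these weights is what makes the analysis exact. For $h>1$ one weight becomes negative, and we cancel it using the decrease of $f(\tilde\theta_t)$.

The first result keeps the criterion of [1].

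**Proposition 1 (GD and SGD).** *For $0<h<2$, $\sigma\ge0$, $T\ge1$ and any $\theta_0,\tilde\theta_0$,*
$$G_T\le\big(\sqrt U+\sqrt R\big)^2,\qquad R=\frac{8}{(2-h)^3}\left(\frac{L^2\|\theta_0-\tilde\theta_0\|^2}{T}+\frac{h^2\sigma^2}{2}\right).$$

For $h\le1/2$, the right side is at most $2U+2R\le\frac{8}{3\eta T}(\Delta+L\|\theta_0-\tilde\theta_0\|^2)+2h\sigma^2$. This implies both propositions of [1]. For $\theta_0=\tilde\theta_0$ and $h\to0$, it is $(1+O(\sqrt h))\,U$, uniformly in the other parameters.

To state the exact result, define
$$\lambda=\frac{1-h}{2(2-h)},\qquad \Phi(h)=\frac{h(1+h)}{4-h^2}+\frac{h^2\,(h-1)_+}{(1+h)(2-h)^3}.$$
Independently of the run, draw $t$ uniformly from $\{0,\dots,T-1\}$. Output $\hat\theta=\tilde\theta_t$ with probability $\lambda_+$, and $\hat\theta=\theta_t$ otherwise.

**Proposition 2 (SGD, sharp upper bound).** *Let $\theta_0=\tilde\theta_0$ and $T\ge1$. For $0<h\le\varphi$,*
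$$\mathbb E\|\nabla f(\hat\theta)\|^2\le\frac{2L\Delta}{h(2-h)T}+\Phi(h)\,\sigma^2 .$$
*For $\varphi<h<2$, the same bound holds after multiplication by $2h^2/(1+h^2)<8/5$.*

**Proposition 3 (SGD, lower bound).** *For each $0<h<2$ there is a finite constant $C_h$ with the following property. If $L\Delta\ge C_h\sigma^2$ and $T\ge1$, some admissible problem with $\theta_0=\tilde\theta_0$ satisfies, almost surely and for all $t<T$,*
$$\min\big\{\|\nabla f(\theta_t)\|^2,\|\nabla f(\tilde\theta_t)\|^2\big\}\ \ge\ \Phi(h)\,\sigma^2+\frac{L\Delta-C_h\sigma^2}{\frac12+(T-1)h(1-h/4)}.$$
*For $h\ge2$, there is a noiseless quadratic on which the left side is at least $2L\Delta$ for all $t$.*

Hence, for $h\le\varphi$ and $L\Delta\ge C_h\sigma^2$,
$$\lim_{T\to\infty}\ \sup_{\text{admissible}}\ \mathbb E\|\nabla f(\hat\theta)\|^2=\Phi(h)\,\sigma^2 .$$
No rule for choosing among the $2T$ query points does better, even in hindsight. The constants in Table 1 are optimal as well: use $\Phi(h)\ge h/4$ for $c_2$, and take $\sigma=0$ and $T\to\infty$ for $c_1$.

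For $h\le1$, the floor can be written as
$$\Phi(h)\,\sigma^2=\frac h{2-h}\cdot\frac{\sigma^2}2\cdot\Big(1+\frac h{2+h}\Big).$$
Overlap thus inflates the floor of DDP by at most one third in this range. The inflation becomes unbounded as $h\to2$, although the two methods have the same stability threshold.

**Wall-clock time.** Suppose that one communication takes time $\tau$, and that in this time the workers can accumulate a gradient of variance $\sigma^2$. A round of ACCO then lasts $2\tau$. Blocking DDP may compute for any time $k\tau$ before each communication. Its rounds last $(1+k)\tau$, and its gradients are unbiased with variance at most $\sigma^2/k$.

**Corollary 4 (Overlap against blocking).** *Let $0<\epsilon<2L\Delta$. With $h=2\epsilon/(\sigma^2+3\epsilon)$, ACCO achieves $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon$ with $T=\lceil L\Delta(\sigma^2+3\epsilon)/\epsilon^2\rceil$, in time at most*
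$$\tau\,\frac{2L\Delta}{\epsilon^2}\,(\sigma^2+3\epsilon)+\tau .$$
*For every constant step size and every $k>0$, the worst-case time that blocking DDP needs to produce any iterate with $\|\nabla f\|^2\le\epsilon$ is at least*
$$\tau\,\frac{2L\Delta-\epsilon}{\epsilon^2}\,\big(\sigma+\sqrt{\epsilon/2}\big)^2 .$$

ACCO is therefore strictly faster when $\sigma^2>25\epsilon/8$ and $L\Delta/\epsilon$ is large enough. Overlap removes the cross term $\sigma\sqrt{2\epsilon}$. This gain is of second order as $\epsilon\to0$, because DDP is allowed to amortize communication over arbitrarily large batches.

### 3.3 ACCO with uneven batches and general optimizers

**Heterogeneous devices.** Let $g_t$ and $\tilde g_t$ use batches of deterministic relative sizes $n_t,\tilde n_t>0$, so that their variances are at most $\sigma^2/n_t$ and $\sigma^2/\tilde n_t$. As in Algorithm 1 of [1], the halves are weighted by their sizes:
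$$\theta_{t+1}=\theta_t-\eta\big((1-w_t)g_t+w_t\tilde g_t\big),\qquad w_t=\frac{\tilde n_t}{n_t+\tilde n_t}.$$
The prediction step is unchanged. The output $\hat\theta$ now selects $\tilde\theta_t$ with probability $\lambda_t=(1-h)w_t/(2-h)$.

**Proposition 5 (Uneven batches).** *Let $\theta_0=\tilde\theta_0$, $0<h\le1$ and $\nu=\max_{t<T}\frac{hw_t}{1+h(1-w_t)}\le h$. Then*
$$\mathbb E\|\nabla f(\hat\theta)\|^2\le\frac{2L\Delta}{h(2-h)T}+\frac h{2-h}\cdot\frac1T\sum_{t=0}^{T-1}\frac{\sigma^2}{n_t+\tilde n_t}\Big(1+\nu\frac{n_t}{\tilde n_t}\Big).$$

If $w_t=w$ is constant, the last factor equals $1+c/(1+c)$ with $c=h(1-w)$. It is below $3/2$ however unbalanced the split is.

**General optimizers.** Return to equal halves and $\theta_0=\tilde\theta_0$. Let $\texttt{Opt}_t$ be any measurable update with internal state $S_t$. ACCO sets
$$(\theta_{t+1},S_{t+1})=\texttt{Opt}_t\big(\theta_t,S_t,\tfrac12(g_t+\tilde g_t)\big).$$
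We take $\tilde\theta_{t+1}$ to be the parameters returned by $\texttt{Opt}_t(\theta_t,S_t,\tilde g_t)$, and discard the state of that call.

**Proposition 6 (Any optimizer).** *Fix $\kappa>0$ and $T\ge1$. On an extension of the probability space, there is a synchronous run $(\theta'_t)$ of $\texttt{Opt}$ from the same initialization whose gradients are conditionally unbiased with variance at most $\sigma^2/2+\kappa^2$. It satisfies $\theta'_t=\theta_t$ for all $t\le T$ on an event $\Omega$ with*
$$\mathbb P(\Omega\mid\mathcal F_T)\ge\exp\Big(-\frac{L^2}{4\kappa^2}\sum_{t<T}\|\theta_t-\tilde\theta_t\|^2\Big).$$
*If, at every reachable state, the returned parameters are $\ell$-Lipschitz in the gradient and $L\ell<2$, then*
$$\mathbb P(\Omega^c)\le\frac{T L^2\ell^2\sigma^2}{2\kappa^2(4-L^2\ell^2)}.$$

The synchronous run has its own history-dependent noise. The proposition therefore transfers those theorems that assume only conditional unbiasedness and bounded variance.

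**AdamW.** On input $g$, and starting from $m=v=0$, AdamW performs coordinatewise
$$m\leftarrow\beta_1m+(1-\beta_1)g,\quad v\leftarrow\beta_2v+(1-\beta_2)g^2,\quad \theta\leftarrow(1-\eta\lambda_{\rm wd})\theta-\frac{\eta\, m}{\sqrt{v+\epsilon_0}}.$$
We use Theorem 1 of the extended version of [13], with its parameter $\gamma=1$. It states the following. Let $\Delta=f(\theta_0)-f^*>0$, let the gradients be conditionally unbiased with variance at most $\bar\sigma^2$, and let $T\ge L\Delta/\bar\sigma^2$. Suppose that
$$\begin{gathered}1-\beta_1=\sqrt{\frac{L\Delta}{T\bar\sigma^2}},\qquad \beta_1\le\beta_2\le\sqrt{\beta_1},\qquad \eta=\sqrt{\frac{\Delta}{4TdL}},\qquad \epsilon_0=\frac{\bar\sigma^2}d,\\ 0\le\lambda_{\rm wd}\le\frac{\sqrt d}{10\,T^{3/4}}\Big(\frac{L^3}{\bar\sigma^2\Delta}\Big)^{1/4},\qquad \|\theta_0\|_\infty\le\frac58\sqrt{\frac{T\Delta}{dL}}.\end{gathered}$$
Then, for synchronous AdamW, $X=\frac1T\sum_{t<T}\|\nabla f(\theta_t)\|_1$ satisfies
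$$\mathbb EX\le\mathcal B:=10\sqrt d\,\Big(\frac{\bar\sigma^2L\Delta}T\Big)^{1/4}+66\sqrt{\frac{dL\Delta}T}.$$

**Corollary 7 (AdamW).** *Fix $\kappa>0$, and run ACCO with AdamW under these parameter conditions with $\bar\sigma^2=\sigma^2/2+\kappa^2$. Then $\mathbb EX\le e^{L\Delta/(2\kappa^2)}\mathcal B$. Moreover, there is an event $\Omega$ with*
$$\mathbb E[X\mathbf 1_\Omega]\le\mathcal B,\qquad \mathbb P(\Omega^c)\le\frac{L\Delta}{3\kappa^2}\sqrt{\frac{L\Delta}{\bar\sigma^2T}}.$$

With $\kappa^2=L\Delta$, this gives the rate $O(\sqrt d\,T^{-1/4})$ in expectation. With $\sigma>0$ and $\kappa^2=\sigma^2T^{-1/4}$, it gives the synchronous bound for the full mini-batch up to a factor $1+o(1)$, outside an event of probability $O(T^{-1/4})$.

## Conclusion

ACCO has the stability threshold and the leading constants of synchronous SGD. Its worst-case noise floor is exactly $\Phi(\eta L)\sigma^2$ for $\eta L\le\varphi$. Three limitations remain. For $\varphi<\eta L<2$, the floor is determined only within a factor $8/5$. For $h\le\varphi$, the coefficients of $\Delta/T$ in Propositions 2 and 3 differ asymptotically by the factor $(4-h)/(4-2h)$, which tends to 1 only as $h\to0$. Finally, the AdamW result inherits the parameter choices of [13], which omit bias correction and differ from practical defaults.

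## A Proofs of Sec. 3

Write
$$a_t=\nabla f(\theta_t),\quad b_t=\nabla f(\tilde\theta_t),\quad e_t=a_t-b_t,\quad \delta_t=\theta_t-\tilde\theta_t,\quad \mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t].$$
In A.1–A.4 we take $L=1$, by replacing $(f,\eta,\sigma,\Delta)$ with $(f/L,h,\sigma/L,\Delta/L)$. Then $\|e_t\|\le\|\delta_t\|$, and all iterates are square integrable by induction. For a sequence of random vectors, put $[x]=\frac1T\sum_{t<T}\mathbb E\|x_t\|^2$. The map $x\mapsto\sqrt{[x]}$ satisfies the triangle inequality.

### A.1 One round

We use the descent lemma in the form
$$2\big(f(z+u)-f(z)\big)\le\|\nabla f(z)+u\|^2-\|\nabla f(z)\|^2, \tag{1}$$
and, for real $x,y$, the identity
$$\|xa-yb\|^2=(x-y)\big(x\|a\|^2-y\|b\|^2\big)+xy\|a-b\|^2. \tag{2}$$

**Lemma 8.** *In the uneven setting, let $0<h<2$, $c_t=h(1-w_t)$ and $W_t=(1-\lambda_t)\|a_t\|^2+\lambda_t\|b_t\|^2$. Then*
$$2\big(\mathbb E_tf(\theta_{t+1})-f(\theta_t)\big)\le-h(2-h)W_t+hw_t(1-c_t)\|e_t\|^2+\frac{h^2\sigma^2}{n_t+\tilde n_t},$$
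$$\mathbb E_t\|\delta_{t+1}\|^2\le c_t^2\|e_t\|^2+\frac{h^2\sigma^2}{n_t+\tilde n_t}\cdot\frac{n_t}{\tilde n_t}.$$

*Proof.* Apply (1) with $z=\theta_t$ and $u=-c_tg_t-hw_t\tilde g_t$. The vector $a_t+u$ has conditional mean $(1-c_t)a_t-hw_tb_t$ and variance at most $h^2\sigma^2/(n_t+\tilde n_t)$. Since $1-c_t-hw_t=1-h$, identity (2) gives
$$\|(1-c_t)a_t-hw_tb_t\|^2-\|a_t\|^2=-h(2-h)W_t+hw_t(1-c_t)\|e_t\|^2 .$$
This proves the first inequality. For the second, $\delta_{t+1}=-c_t(g_t-\tilde g_t)$ has conditional mean $-c_te_t$ and variance at most $c_t^2\sigma^2(1/n_t+1/\tilde n_t)$, which is the stated term. ∎

For equal halves, $n_t=\tilde n_t=1$, $c_t=h/2$ and $\lambda_t=\lambda$. Averaging Lemma 8 over $t<T$ gives
$$(1-\lambda)[a]+\lambda[b]\le U+\tfrac14[e], \tag{3}$$
$$[e]\le[\delta]\le\frac4{4-h^2}\Big(\frac{\|\delta_0\|^2}T+\frac{h^2\sigma^2}2\Big). \tag{4}$$
Let $z_t=a_t-\lambda e_t$ and $\omega=\frac12-\lambda=\frac1{2(2-h)}$. By (2), $\|z_t\|^2=W_t-\lambda(1-\lambda)\|e_t\|^2$, so (3) is equivalent to
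$$[z]\le U+\omega^2[e]. \tag{5}$$

### A.2 Upper bounds

*Proof of Proposition 1.* Since $(a_t+b_t)/2=z_t-\omega e_t$, the parallelogram law gives $G_T=[z-\omega e]+\frac14[e]$. By the triangle inequality and (5),
$$\sqrt{G_T}\le\sqrt{[z]}+\big(\omega+\tfrac12\big)\sqrt{[e]}\le\sqrt U+\frac{4-h}{2(2-h)}\sqrt{[e]} .$$
Insert (4) and use $(4-h)^2/(2+h)\le8$. ∎

*Proof of Proposition 2.* Now $\delta_0=0$, so $[e]\le[\delta]\le D:=2h^2\sigma^2/(4-h^2)$. Hence (3) yields
$$(1-\lambda)[a]+\lambda[b]\le\frac{2\Delta}{h(2-h)T}+\frac{h(1+h)}{4-h^2}\sigma^2. \tag{6}$$
For $h\le1$, this is the claim. For $h>1$, we must bound $[a]$.

**Case $1<h\le\varphi$.** Multiplying (6) by $2(2-h)$ gives
$$(3-h)[a]-(h-1)[b]\le\frac{4\Delta}{hT}+\frac{2h(1+h)}{2+h}\sigma^2. \tag{7}$$
Apply (1) to the moves $\tilde\theta_t\to\tilde\theta_{t+1}$, $\tilde\theta_t\to\theta_t$ and $\theta_t\to\tilde\theta_{t+1}$:
$$\begin{aligned}
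2\big(\mathbb E_tf(\tilde\theta_{t+1})-f(\tilde\theta_t)\big)&\le\|\delta_t-(h-1)b_t\|^2-\|b_t\|^2+h^2\sigma^2,\\
2\big(f(\theta_t)-f(\tilde\theta_t)\big)&\le\|\delta_t+b_t\|^2-\|b_t\|^2,\\
2\big(\mathbb E_tf(\tilde\theta_{t+1})-f(\theta_t)\big)&\le\|a_t-hb_t\|^2-\|a_t\|^2+h^2\sigma^2.
\end{aligned}$$
By (2), $\|a_t-hb_t\|^2-\|a_t\|^2=h\big(\|e_t\|^2-\|a_t\|^2+(h-1)\|b_t\|^2\big)$.

Add the three lines with weights $\frac1h,\frac{h-1}h,\frac{h-1}h$. The terms $f(\theta_t)$ and $\langle\delta_t,b_t\rangle$ cancel. With $\gamma=1+h-h^2$, we obtain
$$2\big(\mathbb E_tf(\tilde\theta_{t+1})-f(\tilde\theta_t)\big)\le-(h-1)\|a_t\|^2-\gamma\|b_t\|^2+\|\delta_t\|^2+(h-1)\|e_t\|^2+h^2\sigma^2 .$$
Averaging over $t<T$ and using $[e]\le[\delta]\le D$ gives
$$(h-1)[a]+\gamma[b]\le\frac{2\Delta}T+\frac{h^2(4+2h-h^2)}{4-h^2}\sigma^2. \tag{8}$$
Since $h\le\varphi$, we have $\gamma\ge0$. Add $\gamma$ times (7) to $h-1$ times (8), which eliminates $[b]$. The identities
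$$\gamma(3-h)+(h-1)^2=(1+h)(2-h)^2,\qquad 2\gamma+h(h-1)=(1+h)(2-h)$$
turn the result into
$$(1+h)(2-h)^2[a]\le(1+h)(2-h)\frac{2\Delta}{hT}+\frac{h(1+h)^2(2-h)^2+h^2(h-1)(2+h)}{4-h^2}\sigma^2 .$$
Division by $(1+h)(2-h)^2$ gives the claim.

**Case $\varphi<h<2$.** Let $r=(h^2+1)/(h^2-1)$. Since $a_t=z_t+\lambda e_t$, Young's inequality and (5) give
$$[a]\le\Big(1+\frac1r\Big)\big([z]+r\lambda^2[e]\big)\le\frac{2h^2}{1+h^2}\Big(U+(\omega^2+r\lambda^2)D\Big).$$
Expanding shows that
$$\omega^2+r\lambda^2=\frac14+\frac{(h-1)(2+h)}{2(1+h)(2-h)^2}.$$
Therefore $U+(\omega^2+r\lambda^2)D=\frac{2\Delta}{h(2-h)T}+\Phi(h)\sigma^2$. ∎

*Proof of Proposition 5.* Let $V_t=f(\theta_t)-f^*+\frac\nu2\|\delta_t\|^2$. Lemma 8 and $\|e_t\|\le\|\delta_t\|$ give
$$2(\mathbb E_tV_{t+1}-V_t)\le-h(2-h)W_t+(1-c_t)\big(hw_t-\nu(1+c_t)\big)\|e_t\|^2+\frac{h^2\sigma^2}{n_t+\tilde n_t}\Big(1+\nu\frac{n_t}{\tilde n_t}\Big).$$
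The middle term is nonpositive, by $c_t\le1$ and the choice of $\nu$. Sum over $t<T$ and use $V_0\le\Delta$ and $V_T\ge0$. ∎

### A.3 Lower bound

*Proof of Proposition 3.* Without noise and with $\theta_0=\tilde\theta_0$, both iterates follow gradient descent. For $h\ge2$, take $f(\theta)=\theta^2/2$ and $\theta_0=\sqrt{2\Delta}$. Then $\theta_t=(1-h)^t\theta_0$, which proves the last claim.

Let $h<2$. The objective will be a sum of even, nonnegative, 1-smooth functions of one coordinate each, all vanishing at $0$. It is then 1-smooth with minimum $0$, and the coordinates evolve separately.

**Step 1: noise coordinates.** These are omitted if $\sigma=0$. Put $s=h\sigma/2$. Let $p=1/(2-h)$ if $h\le1$, and $p=0$ otherwise. Let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(x)=(1-|x-1|)_+$ for $x\ge0$. Thus $\psi'(x)=x$ on $[-1,1]$ and $\psi'(2)=0$.

For each round $j<T$, introduce three coordinates with unit vectors $u_j,u_j',u_j''$, initialized at $0$. The first two carry the function $x^2/2$. The third carries $ps^2\psi\big(x/(s\sqrt p)\big)$ and is omitted if $p=0$. With independent uniform signs $\xi_j,\tilde\xi_j$, set
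$$g_j=a_j+\sigma\xi_ju_j,\qquad \tilde g_j=b_j+\sigma\tilde\xi_j\big(\sqrt{1-p}\,u_j'+\sqrt p\,u_j''\big).$$
These gradients are admissible. The three coordinates stay at $0$ until round $j$. At time $j+1$ they take the following values, each in its own unit and up to a common sign in each row.

| Coordinate | Unit | $(\theta,\tilde\theta)$ | $(a,b)$ | $(a,e)$ |
|---|---|---|---|---|
| $u_j$ | $s$ | $(1,0)$ | $(1,0)$ | $(1,1)$ |
| $u_j'$ | $s\sqrt{1-p}$ | $(1,2)$ | $(1,2)$ | $(1,-1)$ |
| $u_j''$ | $s\sqrt p$ | $(1,2)$ | $(1,0)$ | $(1,1)$ |

They receive no further noise. The two quadratic coordinates then follow the linear recursion
$$a^{\rm next}=(1-h)a+\tfrac h2e,\qquad e^{\rm next}=-\tfrac h2e. \tag{9}$$
The third coordinate, present only when $h\le1$, also follows (9). To see this, note that an update depends only on $(\theta,a,b)$, and these agree in the first and third rows. Moreover, (9) gives $a^{\rm next}=(1-\frac h2)a-\frac h2b$ and $b^{\rm next}=(1-h)a+he$, so it preserves $\max\{|a|,|b|,|e|\}\le1$. The later positions of the first coordinate therefore lie in $[-1,1]$, where $\psi'(x)=x$. By induction, the third coordinate copies the first.

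**Step 2: total response.** Let $(a_k^\pm,e_k^\pm)_{k\ge0}$ solve (9) from $(1,\pm1)$, and let $b_k^\pm=a_k^\pm-e_k^\pm$. These sequences decay geometrically, since (9) has eigenvalues $1-h$ and $-h/2$. For $x,y\in\{a,b,e\}$, put
$$P_{xy}(k)=s^2\big((1+p)x_k^+y_k^++(1-p)x_k^-y_k^-\big),\qquad S_{xy}=\sum_{k\ge0}P_{xy}(k).$$
Whatever the signs, the noise coordinates contribute $\sum_{k<t}P_{aa}(k)$ to $\|a_t\|^2$ and $\sum_{k<t}P_{bb}(k)$ to $\|b_t\|^2$. Taking products in (9) and summing over $k$ gives
$$\begin{aligned}
S_{ee}&=2s^2+\tfrac{h^2}4S_{ee},\\
S_{ae}&=2ps^2-\tfrac{h(1-h)}2S_{ae}-\tfrac{h^2}4S_{ee},\\
S_{aa}&=2s^2+(1-h)^2S_{aa}+h(1-h)S_{ae}+\tfrac{h^2}4S_{ee}.
\end{aligned}$$
The first two equations give
$$S_{ee}=\frac{2h^2\sigma^2}{4-h^2},\qquad S_{ae}=\frac{p(4-h^2)-h^2}{2(2-h)(1+h)}S_{ee}.$$
Using $S_{bb}-S_{aa}=S_{ee}-2S_{ae}$ and then the third equation, we get
$$S_{bb}-S_{aa}=\frac{2h^2\big(1-p(2-h)\big)}{(2-h)^2(1+h)}\sigma^2,\qquad S_{aa}=\frac{h(1+h)}{4-h^2}\sigma^2+\frac{h-1}{2(2-h)}(S_{bb}-S_{aa}).$$
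For both choices of $p$, it follows that $S_{bb}\ge S_{aa}=\Phi(h)\sigma^2$.

**Step 3: slow coordinates.** Let $\chi$ be even, with $\chi(0)=0$, $\chi'(x)=x$ on $[0,1]$, and $\chi'(x)=1-\operatorname{dist}(x-1,h\mathbb Z)$ for $x\ge1$. It is nonnegative and 1-smooth. For integers $k\ge0$,
$$\chi'(1+kh)=1,\qquad \chi(1+kh)=\Lambda_k:=\tfrac12+kh(1-h/4).$$
A *$(q,k)$-ramp* is a noiseless coordinate that carries $q\chi(x/\sqrt q)$ and starts at $\sqrt q(1+kh)$; it is omitted if $q=0$. Its initial gap is $q\Lambda_k$. At times $0,\dots,k$, its squared derivative equals $q$ at both iterates.

Let $q_k=\max\{P_{aa}(k),P_{bb}(k)\}$. The $q_k$ are proportional to $\sigma^2$ and decay geometrically, so $\sum_kq_k\Lambda_k=C_h\sigma^2$ for a finite $C_h$ that depends only on $h$. Put $Q=(\Delta-C_h\sigma^2)/\Lambda_{T-1}$. Add a $(q_k,k)$-ramp for each $k<T-1$, and one $\big(Q+\sum_{k\ge T-1}q_k,\ T-1\big)$-ramp.

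Since $\Lambda_k$ increases, the total initial gap is at most $\Delta$. At any time $t<T$, the ramps contribute at least $Q+\sum_{k\ge t}q_k$ to each squared gradient norm. Adding the noise coordinates gives $\|a_t\|^2\ge S_{aa}+Q$ and $\|b_t\|^2\ge S_{bb}+Q$. ∎

### A.4 Wall-clock time

*Proof of Corollary 4.* The choices of $h$ and $T$ give $h\le2/3$, $2\Delta/T\le h\epsilon$ and $h\sigma^2\le2\epsilon$. Therefore
$$h(2-h)\Phi(h)\sigma^2=h^2\sigma^2\,\frac{1+h}{2+h}\le h^2\Big(\frac{\sigma^2}2+\frac{h\sigma^2}4\Big)\le h^2\,\frac{\sigma^2+\epsilon}2=h\epsilon-h^2\epsilon .$$
Proposition 2 now gives $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon$. One stage of length $\tau$ computes $\tilde g_0$, and each round takes two more. All points of index below $T$ are thus ready by time $(2T-1)\tau$, which is at most the stated bound.

For DDP, let $v=\sigma^2/k$. If $h\ge2$, the quadratic of A.3 never reaches accuracy $\epsilon$. Otherwise, fix a number $T$ of rounds and put $F=\min\{\epsilon,hv/(2-h)\}$.

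Take one coordinate with objective $x^2/2$, started at $\sqrt F$. In each round, add random-sign noise of variance $F(2-h)/h\le v$ to a fresh coordinate with objective $x^2/2$, started at $0$. Since $(1-h)^2F+h(2-h)F=F$, these coordinates always contribute exactly $F$ to the squared gradient norm. Add a $\big((\Delta-F/2)/\Lambda_T,\,T\big)$-ramp, so that the initial gap is $\Delta$.

If one of $\theta_0,\dots,\theta_T$ has accuracy $\epsilon$, then $F+(\Delta-F/2)/\Lambda_T\le\epsilon$, that is,
$$\Delta-\epsilon/2\le Th(1-h/4)(\epsilon-F).$$
The left side is positive, so $F<\epsilon$ and hence $F=hv/(2-h)$. Then $h(1-h/4)F\ge h^2v/2$, and
$$\Delta-\epsilon/2\le T\Big(h\epsilon-\frac{h^2(\epsilon+2v)}4\Big)\le\frac{T\epsilon^2}{\epsilon+2v}.$$
The elapsed time $(1+k)\tau T$ is thus at least $\tau\frac{2\Delta-\epsilon}{\epsilon^2}(1+k)\big(\frac\epsilon2+\frac{\sigma^2}k\big)$. By Cauchy–Schwarz, $(1+k)(\frac\epsilon2+\frac{\sigma^2}k)\ge(\sqrt{\epsilon/2}+\sigma)^2$. ∎

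### A.5 General optimizers

In this subsection $L$ is arbitrary.

*Proof of Proposition 6.* The gradient $\bar g_t=(g_t+\tilde g_t)/2$ has conditional variance at most $\sigma^2/2$ and conditional mean $a_t+\mu_t$, where $\mu_t=-e_t/2$. Put
$$p_t=\frac{\|\mu_t\|^2}{\kappa^2+\|\mu_t\|^2}.$$
Let $Y_0,Y_1,\dots$ be i.i.d. uniform on $[0,1]$ and independent of the ACCO run. Let $\zeta=\inf\{t:Y_t<p_t\}$. Feed the synchronous optimizer with
$$g'_t=\begin{cases}\bar g_t,&t<\zeta,\\ a_t-\frac{1-p_t}{p_t}\mu_t,&t=\zeta,\\ \nabla f(\theta'_t),&t>\zeta.\end{cases}$$
By induction, the two runs have the same parameters and state for $t\le\zeta$.

Condition on $\mathcal F_t$ and $Y_0,\dots,Y_{t-1}$. If $\zeta<t$, then $g'_t$ is exact. If $\zeta\ge t$ and $\mu_t=0$, then $g_t'=\bar g_t$ is unbiased with variance at most $\sigma^2/2$. In the remaining case, $g'_t-a_t$ has mean $(1-p_t)\mu_t-(1-p_t)\mu_t=0$, and its second moment is at most
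$$(1-p_t)\Big(\frac{\sigma^2}2+\|\mu_t\|^2\Big)+\frac{(1-p_t)^2}{p_t}\|\mu_t\|^2\le\frac{\sigma^2}2+\frac{1-p_t}{p_t}\|\mu_t\|^2=\frac{\sigma^2}2+\kappa^2 .$$
By the tower property, the same holds conditionally on $g'_0,\dots,g'_{t-1}$.

Take $\Omega=\{\zeta\ge T\}$. Since $\|\mu_t\|\le L\|\delta_t\|/2$,
$$\mathbb P(\Omega\mid\mathcal F_T)=\prod_{t<T}\Big(1+\frac{\|\mu_t\|^2}{\kappa^2}\Big)^{-1}\ge\exp\Big(-\frac{L^2}{4\kappa^2}\sum_{t<T}\|\delta_t\|^2\Big).$$
Under the Lipschitz hypothesis, $\|\delta_{t+1}\|\le\frac\ell2\|g_t-\tilde g_t\|$, so
$$\mathbb E\|\delta_{t+1}\|^2\le\tfrac{\ell^2}4\big(L^2\,\mathbb E\|\delta_t\|^2+2\sigma^2\big).$$
Starting from $\delta_0=0$, induction gives $\mathbb E\|\delta_t\|^2\le2\ell^2\sigma^2/(4-L^2\ell^2)$. The bound on $\mathbb P(\Omega^c)$ follows from $1-e^{-x}\le x$. ∎

*Proof of Corollary 7.* The theorem of [13] applies to the synchronous run of Proposition 6. The two runs agree on $\Omega$, so $\mathbb E[X\mathbf 1_\Omega]\le\mathcal B$.

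Let $\alpha=1-\beta_1$. Fix a coordinate and arbitrary inputs $g_{(0)},g_{(1)},\dots$, listed from the most recent. Jensen's inequality and $\beta_1\le\beta_2$ give
$$m^2\le\alpha\sum_j\beta_1^jg_{(j)}^2\le\frac{\alpha\,v}{1-\beta_2}. \tag{10}$$

Since $1-\beta_2\ge1-\sqrt{\beta_1}\ge\alpha/2$, inequality (10) implies $m^2\le2v$. The weight decay cancels in $\delta_{t+1}$, so $\|\delta_t\|^2\le8\eta^2d$ and $\sum_{t<T}\|\delta_t\|^2\le2\Delta/L$. Hence $\mathbb P(\Omega\mid\mathcal F_T)\ge e^{-L\Delta/(2\kappa^2)}$. As $X$ is $\mathcal F_T$-measurable, we get $e^{-L\Delta/(2\kappa^2)}\,\mathbb EX\le\mathbb E[X\mathbf 1_\Omega]\le\mathcal B$.

Finally, (10) and $(1-\beta_2)g_{(0)}^2\le v$ give $(1-\beta_2)|m\,g_{(0)}|\le\sqrt\alpha\,v$. Therefore
$$\left|\frac{\partial}{\partial g_{(0)}}\frac m{\sqrt{v+\epsilon_0}}\right|\le\frac\alpha{\sqrt{v+\epsilon_0}}+\frac{(1-\beta_2)|m\,g_{(0)}|}{(v+\epsilon_0)^{3/2}}\le2\sqrt{\frac\alpha{\epsilon_0}} .$$
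So AdamW is $\ell$-Lipschitz in the gradient with $\ell=2\eta\sqrt{\alpha/\epsilon_0}$, and the parameter choices give $L^2\ell^2=\alpha^3\le1$. Proposition 6, together with $T\alpha^2=L\Delta/\bar\sigma^2$ and $\sigma^2\le2\bar\sigma^2$, yields
$$\mathbb P(\Omega^c)\le\frac{T\alpha^3\sigma^2}{6\kappa^2}\le\frac{L\Delta}{3\kappa^2}\,\alpha .$$
This is the stated bound. ∎
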